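\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\def\diag{\mathrm{diag}}
\def\tp{\mathrm{T}}
\def\sgn{\mathrm{sign}}

\begin{document}

\title{An Exact Worst-Case Test for the Structural Balance Dichotomy under Monotone Doubling Couplings and Growing Recurrence Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Consider $n\geq2$ agents on a network that switches, with a dwell time, among finitely many signed digraphs whose union is strongly connected. For linear coupling and bounded recurrence times, it is known that opinions polarize if the digraphs are simultaneously structurally balanced and neutralize otherwise. We determine how far this dichotomy extends when each digraph need only recur in $[t,t+T(t)]$, with $T$ nondecreasing, and the coupling $h$ is continuous, odd and sign-preserving. For nondecreasing $h$ with a doubling condition at zero, an explicit integral test in $n$, $h$ and $T$ is necessary and sufficient for the dichotomy to hold on all such networks. For $h(z)=\sgn(z)|z|^{p}$ with $p>1$, the test is $\int^{\infty}T^{-n-1/(p-1)}dt=\infty$, so recurrence times may grow polynomially. For linear coupling and weighted in-degrees at most $\Lambda$, the exact test is $\int^{\infty}e^{-(n-1)\Lambda T}T^{-1}dt=\infty$, and this integral also bounds the convergence rate. For bounded $T$, without monotonicity or doubling, the exact condition is $\int_{0}^{1}dz/h(z)=\infty$.
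\end{abstract}

\section{Introduction}\label{sec1}

Signed digraphs describe groups in which some individuals trust each other and others do not. In the model of Altafini \cite{a:13}, an agent moves toward the opinions of trusted neighbors and toward the negated opinions of distrusted ones. On a fixed strongly connected digraph, structural balance \cite{ch:56} decides the outcome. A balanced network splits into at most two camps with opposite opinions, whereas on an unbalanced network all opinions tend to zero. We call this alternative the {\it structural balance dichotomy}.

Much work has carried the dichotomy over to changing topologies. The lifting of \cite{h:14,xcj:16} replaces a signed network by a conventional (nonnegatively weighted) one of twice the size. Meng, Meng and Hong \cite[Theorem 7]{mmh:17} prove the dichotomy, with exponential convergence, for linear flows that switch with a dwell time among finitely many signed digraphs. They require that the union be strongly connected and that each digraph recur within a fixed time $T$, and they leave nonlinear dynamics and finite-time convergence open. Exponential convergence under repeated joint strong connectivity is characterized in \cite{lcbb:17}. Agreement in modulus under uniform strong connectivity is proved in \cite{pmc:16,msjch:16}, where nonlinear protocols are treated as linear ones with state-dependent gains. These two papers dispense with uniformity for cut-balanced and bidirectional networks, respectively.

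For directed networks, neither bounded recurrence nor linearity can simply be dropped, even without antagonism. Moreau \cite{m:05} shows that growing intercommunication intervals can destroy consensus. Lorenz \cite{l:11} shows that sufficiently slow logarithmic growth is harmless in discrete time, and Martin and Girard \cite{mg:13} allow slowly diverging ratios of reciprocal weights. The nonlinear agreement theory of \cite{lfm:07} assumes locally Lipschitz vector fields, and it is observed there that continuity alone is not enough. To our knowledge, it has not been determined for which couplings and which recurrence times the dichotomy remains valid.

This paper addresses both questions together. We replace the constant $T$ of \cite{mmh:17} by a nondecreasing function $T(t)$, and the linear coupling by a continuous, odd, sign-preserving function $h$. The other hypotheses are kept. If $h$ is nondecreasing and doubling at zero, Theorem \ref{Thm1} gives an integral test that is necessary and sufficient for the dichotomy to hold on all such networks with $n$ nodes. For $h(z)=\sgn(z)|z|^{p}$, our results give three regimes:
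\begin{itemize}
\item If $0<p<1$, the dichotomy can fail even under periodic switching.
\item If $p=1$ and the weighted in-degrees are at most $\Lambda$, then $T(t)=b\log(2+t)$ guarantees the dichotomy exactly when $b\leq1/((n-1)\Lambda)$.
\item If $p>1$, then $T(t)=(1+t)^{b}$ guarantees it exactly when $b\leq(p-1)/(n(p-1)+1)$.
\end{itemize}
The linear case is Theorem \ref{Thm2}, which includes a rate and contains \cite[Theorem 7]{mmh:17} as the case of constant $T$. For bounded $T$, Theorem \ref{Thm3} removes monotonicity and doubling and identifies the Osgood condition as the exact requirement. Necessity always refers to the whole class of networks: when a test fails, some network in the class violates the dichotomy.

Section \ref{sec2} describes the model. Section \ref{sec3} develops a barrier estimate and a network that matches it. The convergence theorems are proved in Section \ref{sec4}, and Section \ref{sec5} concludes. Two elementary lemmas are proved in the appendices.

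{\it Notations:} We write $\mathcal{I}_{n}=\{1,\ldots,n\}$, $1_{n}=[1,\ldots,1]^{\tp}$ and $z^{+}=\max\{z,0\}$. The set of $n\times n$ diagonal matrices with diagonal entries $\pm1$ is $\mathcal{D}_{n}$. The entries of $e\in\mathbb{R}^{N}$ in increasing order are $e_{(1)}\leq\cdots\leq e_{(N)}$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants for all large arguments.

\section{Preliminaries of Switching Signed Networks}\label{sec2}

\subsection{Topologies}

Fix $n\geq2$. A signed digraph is given by a matrix $\mathcal{A}=[a_{ij}]\in\mathbb{R}^{n\times n}$ with zero diagonal, and $j$ is a {\it neighbor} of $i$ if $a_{ij}\neq0$. A {\it network} consists of finitely many signed digraphs $\mathcal{A}_{1},\ldots,\mathcal{A}_{M}$, called {\it modes}, and a signal $\mathcal{A}(t)\in\{\mathcal{A}_{1},\ldots,\mathcal{A}_{M}\}$. The signal is constant on intervals $[t_{k},t_{k+1})$, where $t_{0}=0$ and $t_{k+1}-t_{k}\geq\tau$ for some dwell time $\tau>0$. The network has {\it degree at most} $\Lambda$ if $\sum_{j}|a_{ij}(t)|\leq\Lambda$ for all $i$ and $t$. Every network has such a bound. Digon sign-symmetry is not assumed.

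As in \cite{mmh:17}, the network is {\it simultaneously structurally balanced (s.s.b.)} if a single $D\in\mathcal{D}_{n}$ makes $D\mathcal{A}(t)D$ nonnegative for all $t\geq0$. Otherwise it is {\it simultaneously structurally unbalanced (s.s.ub.)}.

Throughout, $T:[0,\infty)\to(0,\infty)$ is nondecreasing. A network is {\it $T$-admissible} if it satisfies the following assumption.

\begin{assum}\label{Assum1}
The union of the modes is strongly connected, and for every $t\geq0$ each mode is active at some instant of $[t,t+T(t)]$.
\end{assum}

For constant $T$, these are the hypotheses of \cite[Theorem 7]{mmh:17}.

\subsection{Couplings}

A {\it coupling} is a continuous odd function $h:\mathbb{R}\to\mathbb{R}$ with $h(z)>0$ for $z>0$. It is {\it regular} if it is nondecreasing and satisfies the doubling condition $\sup_{0<z\leq1}h(2z)/h(z)<\infty$. The powers $\sgn(z)|z|^{p}$, $p>0$, and their saturations are regular. The opinions evolve by
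\begin{equation}\label{sys}
\dot{x}_{i}=\sum_{j=1}^{n}|a_{ij}(t)|\,h\big(\sgn(a_{ij}(t))x_{j}-x_{i}\big),\qquad i\in\mathcal{I}_{n},\quad t\geq0.
\end{equation}
For $h(z)=z$ this is the signed Laplacian flow. Solutions are locally absolutely continuous, and we do not need them to be unique. They exist by Peano's theorem, and they are global because $\|x(t)\|_{\infty}$ cannot increase.

The system is {\it stable} if every solution tends to zero. It achieves {\it bipartite consensus} if there is $D\in\mathcal{D}_{n}$ such that every solution tends to a multiple of $D1_{n}$, and the multiple is nonzero for some solution. We say that {\it the dichotomy holds} on a network if (\ref{sys}) achieves bipartite consensus in the s.s.b. case and is stable in the s.s.ub. case. The two behaviors exclude each other, so each is then equivalent to the corresponding structural property.

\section{Decay of the Extreme Opinion: A Moving Barrier Approach}\label{sec3}

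We first remove the signs by the gauge transformation of \cite{a:13} or the lifting of \cite{h:14}. For a solution $x$ of (\ref{sys}), define $y\in\mathbb{R}^{N}$, an integer $m<N$ and a function $V$ by
\begin{equation}\label{defV}
\begin{array}{lllll}
\hbox{s.s.b.:}&y=Dx,&N=n,&m=n-1,&V=\max_{i}y_{i}-\min_{i}y_{i},\\
\hbox{s.s.ub.:}&y=[x^{\tp},-x^{\tp}]^{\tp},&N=2n,&m=n,&V=\|x\|_{\infty}.
\end{array}
\end{equation}
Let $\mu=\max_{i}y_{i}$. The next lemma collects standard facts. Its connectivity statement corresponds to \cite[Lemma 2]{xcj:16} and \cite[Lemma 5]{mmh:17}.

\begin{lem}\label{Lem1}
Let $h$ be a coupling, and let the network be $T$-admissible with degree at most $\Lambda$. Let $\delta$ be $\tau$ times the smallest nonzero $|a_{ij}|$ among the modes.
\begin{enumerate}
\item There are piecewise constant weights $w_{ij}(t)\geq0$ such that
\begin{equation}\label{coop}
\dot{y}_{i}=\sum_{j=1}^{N}w_{ij}(t)h(y_{j}-y_{i}),\qquad\sum_{j=1}^{N}w_{ij}(t)\leq\Lambda,\qquad i\in\mathcal{I}_{N}.
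\end{equation}
\item Put $w_{S}=\sum_{i\in S,\,j\notin S}w_{ij}$. If $T\leq\Theta-2\tau$ on $[\alpha,\beta)$, then
\begin{equation}\label{cut}
\int_{s}^{s+\Theta}w_{S}(t)dt\geq\delta\qquad\hbox{whenever }\emptyset\neq S\subsetneq\mathcal{I}_{N}\hbox{ and }[s,s+\Theta]\subseteq[\alpha,\beta].
\end{equation}
\item For $\alpha\leq\beta$ we have $V(\beta)-V(\alpha)\leq\mu(\beta)-\mu(\alpha)\leq0$. The $(m+1)$th largest entry of $y$ is at most $\mu-V$. If $V(t)\to0$ for every solution, then the dichotomy holds.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
1) In the s.s.b. case take $w_{ij}=|a_{ij}|$. In the s.s.ub. case, label the entry $\sigma x_{i}$ of $y$ by $(i,\sigma)$, where $\sigma=\pm1$. Give $(i,\sigma)$ the neighbor $(j,\sigma\,\sgn(a_{ij}))$ with weight $|a_{ij}|$ whenever $a_{ij}\neq0$. In both cases (\ref{coop}) follows because $h$ is odd.

2) We claim that $w_{S}>0$ in some mode. In the s.s.b. case this is the strong connectivity of the union. In the s.s.ub. case, suppose that a nonempty proper set $S$ contains all neighbors of its elements in all modes. By strong connectivity, $S$ contains at least one of $(i,\pm1)$ for each $i$. The set of those $i$ for which it contains both is closed under taking neighbors and is not all of $\mathcal{I}_{n}$, so it is empty. Thus $S=\{(i,d_{i}):i\in\mathcal{I}_{n}\}$, and $d_{i}a_{ij}d_{j}\geq0$ in every mode. This contradicts the s.s.ub. property and proves the claim.

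A mode with $w_{S}>0$ is active at some $t'\in[s+\tau,s+\tau+T(s+\tau)]$. It is therefore active for a time at least $\tau$ within $[t'-\tau,t'+\tau]\subseteq[s,s+\Theta]$, which gives (\ref{cut}).

3) Almost everywhere, $\dot{\mu}$ is the derivative of a maximal entry, and this is nonpositive by (\ref{coop}). Likewise $\min_{i}y_{i}$ is nondecreasing. This proves the first assertion. The second is the definition of $V$ in the s.s.b. case. In the s.s.ub. case it holds because $\mu=V$ and at most $n$ entries of $y$ are positive. Finally, $V\to0$ means $x\to0$ in the s.s.ub. case. In the s.s.b. case it forces the two monotone extremes of $y$ to have a common limit, and $x\equiv D1_{n}$ is a solution with a nonzero limit.
\end{IEEEproof}

To show that $\mu$ decreases, we lower a barrier toward the opinions at a constant speed $\nu$. For each $k\leq m$, we keep the total distance from the barrier to the $k$ highest opinions above a level $\varepsilon_{k}$. Partial sums of ordered states are familiar from the analysis of cut-balanced systems \cite{ht:13}. Here no reciprocity is available, and each level is sustained by the next one.

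\begin{lem}\label{Lem2}
In the setting of Lemma \ref{Lem1}, let $h$ be nondecreasing and let $T\leq\Theta-2\tau$ on $[\alpha,\beta)$. Put $\lambda=1$ if $h(z)=z$, and $\lambda=n$ otherwise. Let $\nu>0$ and $0=\varepsilon_{1}<\varepsilon_{2}<\cdots<\varepsilon_{m+1}\leq V(\beta)$, and set
\[
\theta_{k}=\frac{\varepsilon_{k+1}}{2n},\qquad b_{k}=\min\{\theta_{k}-\varepsilon_{k},\,\delta h(\theta_{k})\},\qquad k\in\mathcal{I}_{m}.
\]
Suppose that every $b_{k}$ is positive and that
\begin{equation}\label{levels}
b_{1}>\nu\Theta,\qquad\int_{\varepsilon_{k}}^{\varepsilon_{k}+b_{k}}\frac{dz}{\lambda\Lambda h(z)+n\nu}>\Theta\quad(2\leq k\leq m).
\end{equation}
Then
\begin{equation}\label{drop}
V(\beta)\leq V(\alpha)+\varepsilon_{m}+\nu\Theta-\nu(\beta-\alpha).
\end{equation}
\end{lem}

\begin{IEEEproof}
We may assume $\beta>\alpha+\Theta$. Fix $d>\varepsilon_{m}$ and define
\[
r(t)=\mu(\alpha)+d-\nu(t-\alpha-\Theta)^{+},\qquad e_{i}=r-y_{i},\qquad E_{k}=e_{(1)}+\cdots+e_{(k)}.
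\]
We claim that $E_{k}>\varepsilon_{k}$ on $[\alpha,\beta]$ for all $k\in\mathcal{I}_{m}$. This holds on $[\alpha,\alpha+\Theta]$, where every $e_{i}\geq d$. Suppose that it first fails at $t^{\ast}\in(\alpha+\Theta,\beta]$, and fix $k$ with $E_{k}(t^{\ast})=\varepsilon_{k}$.

On $[\alpha,t^{\ast}]$ we have $e_{i}\geq E_{1}\geq0$ for all $i$, and also $e_{(k+1)}\geq2\theta_{k}$. For $k<m$ the latter follows from $e_{(k+1)}\geq E_{k+1}/(k+1)\geq\varepsilon_{k+1}/n$. For $k=m$ it follows from $e_{(m+1)}\geq e_{(1)}+V\geq\varepsilon_{m+1}$.

Let $s$ be the smallest time in $[t^{\ast}-\Theta,t^{\ast}]$ such that $E_{k}\leq\theta_{k}$ on $[s,t^{\ast}]$. Then $s=t^{\ast}-\Theta$ or $E_{k}(s)=\theta_{k}$. On $[s,t^{\ast}]$ we have $e_{(k+1)}-e_{(k)}\geq\theta_{k}$, so by continuity the index set $S$ of the $k$ smallest entries is constant. For $i\in S$,
\[
\dot{e}_{i}=\dot{r}+\sum_{j}w_{ij}h(e_{j}-e_{i})\geq-\nu-\Lambda h(e_{i})+h(\theta_{k})\sum_{j\notin S}w_{ij}.
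\]
The term $\Lambda h(e_{i})$ accounts for neighbors inside $S$ and can be omitted if $k=1$. Let $g(z)=\nu$ if $k=1$, and $g(z)=\lambda\Lambda h(z)+n\nu$ otherwise. Since $\sum_{i\in S}h(e_{i})\leq\lambda h(E_{k})$, summation gives $\dot{E}_{k}\geq-g(E_{k})+h(\theta_{k})w_{S}$ almost everywhere on $[s,t^{\ast}]$. Hence
\[
Y(t)=E_{k}(t)+h(\theta_{k})\int_{t}^{t^{\ast}}w_{S}(u)du
\]
satisfies $\dot{Y}\geq-g(E_{k})\geq-g(Y)$, and therefore
\[
\int_{Y(t^{\ast})}^{Y(s)}\frac{dz}{g(z)}\leq t^{\ast}-s\leq\Theta.
\]
Here $Y(t^{\ast})=\varepsilon_{k}$. If $s=t^{\ast}-\Theta$, then $Y(s)\geq\varepsilon_{k}+\delta h(\theta_{k})$ by (\ref{cut}). Otherwise $Y(s)\geq\theta_{k}$. In both cases $Y(s)\geq\varepsilon_{k}+b_{k}$, which contradicts (\ref{levels}).

The claim for $k=1$ gives $\mu(\beta)<r(\beta)$. Letting $d\downarrow\varepsilon_{m}$ and using part 3) of Lemma \ref{Lem1}, we obtain (\ref{drop}).
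\end{IEEEproof}

Condition (\ref{levels}) suggests how to choose the levels. For $z,b\geq0$ and $r>0$, put
\[
q(z)=\min\{z,h(z)\},\qquad I(r,b)=\int_{r}^{r+b}\frac{dz}{h(z)}.
\]
For $U>0$, define $\rho_{0}(U)=1$ and, with $\sup\emptyset=0$,
\begin{equation}\label{rho}
\rho_{k}(U)=\sup\big\{r\in(0,1]:I\big(r,q(\rho_{k-1}(U))\big)\geq U\big\},\qquad Q_{n}(U)=q(\rho_{n-1}(U)).
\end{equation}
To interpret (\ref{rho}), think of an agent that is repeatedly pushed away from a leader by $q(\rho_{k-1})$ and then follows the leader for a time $U$. Its distance from the leader settles at $\rho_{k}$. Thus $Q_{n}$ measures the push that reaches the leader through $n-1$ such agents.

\begin{lem}\label{Lem3}
Let $h$ be regular, let $k\geq1$, and write $\rho_{k}=\rho_{k}(U)$.
\begin{enumerate}
\item $I(r,b)$ is nonincreasing in $r$, and $I(r,cb)\geq cI(r,b)$ for $0\leq c\leq1$.
\item $\rho_{k}$ is nonincreasing in $U$, and $\rho_{k}\leq\rho_{k-1}$. If $\rho_{k}>0$, then $I(\rho_{k},q(\rho_{k-1}))\geq U$. If $U>1$, then $I(r,q(\rho_{k-1}))<U$ for all $r>\rho_{k}$.
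\item There are $\kappa\in(0,1]$ and $\gamma>0$, depending only on $h$, such that $h(az)\geq\kappa a^{\gamma}h(z)$ for all $a,z\in(0,1]$, and
\begin{equation}\label{decay}
h(\rho_{k})\leq h(\rho_{k-1})/U,\qquad\rho_{k}\leq(\kappa U)^{-1/\gamma}\rho_{k-1}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The proof is given in Appendix \ref{ap1}.
\end{IEEEproof}

We next construct a network that realizes this picture. Divide time into {\it rounds} $[s_{j},s_{j+1})$, where
\[
s_{0}=0,\qquad L_{j}=T(s_{j}),\qquad s_{j+1}=s_{j}+L_{j}.
\]
For $\Lambda>0$ and $0<\tau\leq T(0)/(2n)$, the network $\mathcal{N}(\Lambda,\tau)$ has $n+1$ modes, whose nonzero weights are as follows:
\begin{itemize}
\item mode $i$, for $1\leq i<n$: $a_{i,i+1}=\Lambda$;
\item mode $n$: $a_{n1}=-\Lambda$;
\item mode $n+1$: $a_{i1}=\Lambda$ for $i=2,\ldots,n$.
\end{itemize}
In round $j$, modes $1,\ldots,n$ act in this order for a time $\tau$ each. Mode $n+1$ acts for the remaining time $L_{j}-n\tau\geq L_{j}/2$.

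This network has degree at most $\Lambda$, dwell time $\tau$ and a strongly connected union. It is s.s.ub. because $a_{n1}$ takes both signs. If $t$ lies in round $j$, then each mode is either active somewhere in $[t,s_{j+1})$ or restarts exactly $L_{j}$ after its previous start. Since $L_{j}\leq T(t)$, the network is $T$-admissible.

\begin{lem}\label{Lem4}
Let $h$ be regular and $\Lambda\tau\leq1$. Let $(U_{j})_{j\geq j_{0}}$ be nondecreasing with $1<U_{j}\leq\Lambda(L_{j}-n\tau)-1$. On $\mathcal{N}(\Lambda,\tau)$, a solution with $x(s_{j_{0}})=\frac{1}{2}1_{n}$ satisfies
\begin{equation}\label{survive}
\inf_{j\geq j_{0}}x_{1}(s_{j})\geq\frac{1}{2}-\sum_{j\geq j_{0}}Q_{n}(U_{j})-2n\rho_{1}(U_{j_{0}}).
\end{equation}
\end{lem}

\begin{IEEEproof}
From time $s_{j_{0}}$ on, $\|x\|_{\infty}\leq1/2$. Put $r_{j_{0}}=1/2$ and define recursively
\[
e_{i}^{j}=(r_{j}-x_{i}(s_{j}))^{+}\quad(2\leq i\leq n),\qquad e_{n+1}^{j}=1,\qquad r_{j+1}=r_{j}-q(e_{2}^{j}).
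\]

{\it Step 1: A single round.} We use the following scalar fact. Suppose that $\dot{z}=\Lambda h(\zeta-z)$ on $[0,\tau]$, where $z(0)\geq u$ and the constant $\zeta$ satisfies $\zeta\geq u-g$ with $g\geq0$. Then $z(\tau)\geq u-q(g)$. Indeed, $z$ cannot fall below $u-g$, and $\dot{z}\geq-\Lambda h(g)$ whenever $z\leq u$.

Assume $x_{1}(s_{j})\geq r_{j}$. Applying the fact to mode $1$, with $u=r_{j}$ and $g=e_{2}^{j}$, shows that $x_{1}\geq r_{j+1}$ from the end of that mode until $s_{j+1}$. By induction, $x_{1}(s_{j})\geq r_{j}$ for all $j\geq j_{0}$.

For mode $i\in\{2,\ldots,n\}$, apply the fact with $u=r_{j}-e_{i}^{j}$ and $g=e_{i+1}^{j}$. This is allowed for $i<n$ because $x_{i}$ and $x_{i+1}$ have not yet moved in the round, and for $i=n$ because $-x_{1}\geq-1/2\geq u-1$. Thus $z=r_{j+1}-x_{i}$ is at most $e_{i}^{j}+q(e_{i+1}^{j})$ when mode $n+1$ starts. During that mode, $\dot{z}=-\Lambda h(x_{1}-x_{i})\leq-\Lambda h(z)$. If $z$ is positive at the end of the mode, it was positive throughout. Consequently,
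\begin{equation}\label{round}
e_{i}^{j+1}>0\quad\Longrightarrow\quad\int_{e_{i}^{j+1}}^{e_{i}^{j}+q(e_{i+1}^{j})}\frac{dz}{h(z)}\geq\Lambda(L_{j}-n\tau)\geq U_{j}+1.
\end{equation}

{\it Step 2: Summation over rounds.} For $2\leq i\leq n+1$, let
\[
\pi_{i}^{j}=\rho_{n+1-i}(U_{j}),\qquad\sigma_{i}^{j}=\big(q(e_{i}^{j})-q(\pi_{i}^{j})\big)^{+},\qquad f_{i}^{j}=\max\{e_{i}^{j},\pi_{i}^{j}\}+q(\pi_{i}^{j}).
\]
Then $\pi_{i}^{j}$ is nonincreasing in $j$, and $\sigma_{n+1}^{j}=\sigma_{i}^{j_{0}}=0$. We claim that
\begin{equation}\label{account}
f_{i}^{j+1}+\sigma_{i}^{j+1}\leq f_{i}^{j}+\sigma_{i+1}^{j},\qquad2\leq i\leq n.
\end{equation}
The left side equals $z+q(z)$ with $z=\max\{e_{i}^{j+1},\pi_{i}^{j+1}\}$. If $z\leq\pi_{i}^{j}$, it is at most $f_{i}^{j}$. Otherwise $z=e_{i}^{j+1}>\pi_{i}^{j}$, and Lemma \ref{Lem3} gives $I(z,q(\pi_{i+1}^{j}))<U_{j}$. By (\ref{round}), the integral of $1/h$ from $z+q(\pi_{i+1}^{j})$ to $e_{i}^{j}+q(e_{i+1}^{j})$ is then at least $1$. The length of this interval is therefore at least $h(z)\geq q(z)$. This gives $z+q(z)\leq e_{i}^{j}+\sigma_{i+1}^{j}$ and proves (\ref{account}).

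Since $f_{i}^{j_{0}}\leq2\rho_{1}(U_{j_{0}})$, summing (\ref{account}) yields $\sum_{j}\sigma_{i}^{j}\leq2\rho_{1}(U_{j_{0}})+\sum_{j}\sigma_{i+1}^{j}$. Hence $\sum_{j}\sigma_{2}^{j}\leq2n\rho_{1}(U_{j_{0}})$. Now (\ref{survive}) follows from $r_{j}-r_{j+1}=q(e_{2}^{j})\leq Q_{n}(U_{j})+\sigma_{2}^{j}$.
\end{IEEEproof}

The last lemma passes from integrals to sums over rounds. It needs no smoothness of $T$.

\begin{lem}\label{Lem5}
Let $F:(0,\infty)\to[0,\infty)$ be nonincreasing, with $F(L)=O(L^{-a})$ as $L\to\infty$ for some $a>0$. If $\int_{0}^{\infty}F(T(t))T(t)^{-1}dt<\infty$, then $\sum_{j}F(L_{j})<\infty$.
\end{lem}

\begin{IEEEproof}
The proof is given in Appendix \ref{ap2}.
\end{IEEEproof}

\section{Barrier-Based Convergence Analysis of Opinion Dynamics}\label{sec4}

Lemmas \ref{Lem2} and \ref{Lem4} bound the decay of the extreme opinion from opposite sides. Together they give the main result.

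\begin{thm}\label{Thm1}
Let $n\geq2$, let $h$ be a regular coupling, and let $T$ be positive and nondecreasing. The dichotomy holds on every $T$-admissible network with $n$ nodes if and only if
\begin{equation}\label{test}
\int_{0}^{\infty}\frac{Q_{n}(CT(t))}{T(t)}dt=\infty\qquad\hbox{for every }C>0,
\end{equation}
where $Q_{n}$ is defined by (\ref{rho}).
\end{thm}

\begin{IEEEproof}
{\it Sufficiency.} By (\ref{test}), $Q_{n}(U)>0$ for all $U$, since otherwise the integrand would vanish identically for large $C$. Take a $T$-admissible network with degree at most $\Lambda$, and suppose that some solution has $V(t)\geq\eta$ for all $t$, where $0<\eta\leq1$. Put
\[
a=\frac{\eta}{2n},\qquad c=\min\Big\{\frac{a}{2},\,\delta\kappa a^{\gamma}\Big\},
\]
and fix $C$ so large that $(\kappa C)^{-1/\gamma}\leq a/2$ and $cC>n(\Lambda+1)$.

Let $\Theta\geq1$, and let $T\leq\Theta-2\tau$ on $[\alpha,\beta)$. Writing $\rho_{k}=\rho_{k}(C\Theta)$, we apply Lemma \ref{Lem2} with
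\[
\varepsilon_{1}=0,\qquad\varepsilon_{k}=\rho_{n+1-k}\quad(2\leq k\leq m),\qquad\varepsilon_{m+1}=\eta\rho_{n-m},\qquad\nu=\frac{cQ_{n}(C\Theta)}{2\Theta}.
\]
For $k\in\mathcal{I}_{m}$ we have $\theta_{k}\geq a\rho_{n-k}$, and $\varepsilon_{k}\leq a\rho_{n-k}/2$ by (\ref{decay}). So the $\varepsilon_{k}$ increase strictly, and
\[
b_{k}\geq\min\{a\rho_{n-k}/2,\,\delta\kappa a^{\gamma}h(\rho_{n-k})\}\geq c\,q(\rho_{n-k})>0.
\]
In particular $b_{1}\geq2\nu\Theta$. For $2\leq k\leq m$ and $z\geq\varepsilon_{k}$ we have $\nu\leq h(\rho_{n-1})\leq h(z)$. By Lemma \ref{Lem3}, the integral in (\ref{levels}) is therefore at least
\[
\frac{I\big(\rho_{n+1-k},c\,q(\rho_{n-k})\big)}{n(\Lambda+1)}\geq\frac{cC\Theta}{n(\Lambda+1)}>\Theta.
\]
Both $\varepsilon_{m}$ and $\nu\Theta$ are at most $\rho_{1}$, so (\ref{drop}) gives
\begin{equation}\label{block}
\frac{c}{2}\,\frac{Q_{n}(C\Theta)}{\Theta}(\beta-\alpha)\leq V(\alpha)-V(\beta)+2\rho_{1}(C\Theta).
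\end{equation}

The sets $J_{l}=\{t\geq0:2^{l-1}<T(t)+2\tau+1\leq2^{l}\}$, $l\geq1$, are consecutive, possibly empty intervals that partition $[0,\infty)$. On $J_{l}$ we have $2^{l}\leq BT(t)$, where $B=2(T(0)+2\tau+1)/T(0)$. Apply (\ref{block}) with $\Theta=2^{l}$ between the endpoints of $J_{l}\cap[0,t]$, and sum over $l$. This yields
\[
\frac{c}{2B}\int_{0}^{t}\frac{Q_{n}(CBT(s))}{T(s)}ds\leq V(0)+2\sum_{l\geq1}\rho_{1}(2^{l}C).
\]
The right side is independent of $t$ and is finite by (\ref{decay}), contrary to (\ref{test}). Thus $V\to0$ for every solution, and Lemma \ref{Lem1} gives the dichotomy.

{\it Necessity.} Suppose that the integral in (\ref{test}) is finite for $C=C_{0}$. By (\ref{decay}), $Q_{n}(U)\leq\rho_{1}(U)\leq(\kappa U)^{-1/\gamma}$, so Lemma \ref{Lem5} gives $\sum_{j}Q_{n}(C_{0}L_{j})<\infty$. The numbers $L_{j}$ depend only on $T$. By dominated convergence, there is $C\geq C_{0}$ with $CL_{0}>1$ and
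\[
\sum_{j\geq0}Q_{n}(CL_{j})+2n\rho_{1}(CL_{0})\leq\frac{1}{4}.
\]
Take $\Lambda=4C$ and $\tau=\min\{1/\Lambda,T(0)/(2n)\}$. Then $\Lambda(L_{j}-n\tau)\geq2CL_{j}\geq CL_{j}+1$. Lemma \ref{Lem4}, with $j_{0}=0$ and $U_{j}=CL_{j}$, gives a solution with $x_{1}(s_{j})\geq1/4$ for all $j$. So the system on the $T$-admissible s.s.ub. network $\mathcal{N}(\Lambda,\tau)$ is not stable.
\end{IEEEproof}

For power couplings the test has a closed form.

\begin{cor}\label{Cor1}
Let $n\geq2$, let $T$ be positive and nondecreasing, and let $h(z)=\sgn(z)|z|^{p}$. If $0<p<1$, the dichotomy fails on some $T$-admissible network with $n$ nodes. If $p>1$, it holds on all of them if and only if
\[
\int_{0}^{\infty}T(t)^{-n-\frac{1}{p-1}}dt=\infty.
\]
\end{cor}

\begin{IEEEproof}
If $p<1$, then $I(r,1)$ is bounded, so $Q_{n}(U)=0$ for large $U$ and (\ref{test}) fails.

Let $p>1$ and $U>1$. Then $q(z)=z^{p}$ on $[0,1]$, and every $\rho_{k}$ is positive because $I(r,b)\to\infty$ as $r\downarrow0$ for $b>0$. Lemma \ref{Lem3} and continuity give $I(\rho_{k},\rho_{k-1}^{p})=U$. For $k=1$ this reads $\rho_{1}^{1-p}-(\rho_{1}+1)^{1-p}=(p-1)U$, whence $\rho_{1}\asymp U^{-1/(p-1)}$. For $k\geq2$, put $b=\rho_{k-1}^{p}$. Then $b(\rho_{k}+b)^{-p}\leq U\leq b\rho_{k}^{-p}$, that is,
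\[
(b/U)^{1/p}-b\leq\rho_{k}\leq(b/U)^{1/p}.
\]
The ratio of $b$ to $(b/U)^{1/p}$ is $\rho_{k-1}^{p-1}U^{1/p}\leq\rho_{1}^{p-1}U^{1/p}$, which tends to zero as $U\to\infty$. Hence $\rho_{k}^{p}\asymp\rho_{k-1}^{p}/U$, and $Q_{n}(U)\asymp U^{-(n-1)-1/(p-1)}$. Since $Q_{n}$ is nonincreasing, only large $C$ matter in (\ref{test}), and the result follows.
\end{IEEEproof}

\begin{rem}\label{Rem1}
For $T(t)=(1+t)^{b}$ and $p>1$, the condition is $b\leq(p-1)/(n(p-1)+1)$. A coupling that is weak near agreement thus tolerates much longer recurrence times than the linear one. The reason is that followers cannot return to a leader fast enough to shield it from antagonism. This gain has a limit. By (\ref{decay}), $Q_{n}(U)\leq h(1)U^{1-n}$, so $\int_{0}^{\infty}T^{-n}dt=\infty$ is necessary for (\ref{test}) whatever the regular coupling. The critical exponent above tends to $1/n$ as $p\to\infty$.
\end{rem}

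Theorem \ref{Thm1} ranges over networks with arbitrary weights. For linear coupling the threshold depends on the degree bound, and the same lemmas determine this dependence exactly.

\begin{thm}\label{Thm2}
Let $h(z)=z$, $n\geq2$ and $\Lambda>0$, let $T$ be positive and nondecreasing, and put
\[
\Omega(t)=\int_{0}^{t}\frac{e^{-(n-1)\Lambda T(s)}}{T(s)}ds.
\]
The dichotomy holds on every $T$-admissible network with $n$ nodes and degree at most $\Lambda$ if and only if $\Omega(\infty)=\infty$. On each such network, the function $V$ in (\ref{defV}) satisfies
\begin{equation}\label{rate}
V(t)\leq Ke^{-c\,\Omega(t)}V(0),\qquad t\geq0,
\end{equation}
where $K,c>0$ depend only on $n$, $\Lambda$, $\tau$, $\delta$ and $T(0)$.
\end{thm}

\begin{IEEEproof}
We first prove (\ref{rate}), which implies sufficiency. Let $\Theta\geq1$, let $T\leq\Theta-2\tau$ on $[\alpha,\beta)$, and put
\[
c_{0}=\min\Big\{\frac{1}{4n},\frac{\delta}{2n}\Big\},\qquad\xi=\frac{c_{0}}{2}e^{-\Lambda\Theta},\qquad\omega=\min\Big\{\frac{c_{0}}{2},\frac{\Lambda}{n}\Big\}\frac{\xi^{n-1}}{\Theta}.
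\]
If $V(\beta)>0$, apply Lemma \ref{Lem2} with $\nu=\omega V(\beta)$ and $\varepsilon_{k}=\xi^{m+1-k}V(\beta)$ for $2\leq k\leq m+1$. Then $b_{k}\geq c_{0}\varepsilon_{k+1}$. Since $\varepsilon_{2}\geq\xi^{n-1}V(\beta)$, we have $b_{1}>\nu\Theta$ and $n\nu\leq\Lambda\varepsilon_{2}$. For $2\leq k\leq m$, the integral in (\ref{levels}) equals
\[
\frac{1}{\Lambda}\log\Big(1+\frac{\Lambda b_{k}}{\Lambda\varepsilon_{k}+n\nu}\Big)\geq\frac{1}{\Lambda}\log\Big(1+\frac{c_{0}}{2\xi}\Big)=\frac{1}{\Lambda}\log\big(1+e^{\Lambda\Theta}\big)>\Theta.
\]
Both $\varepsilon_{m}$ and $\nu\Theta$ are at most $\xi V(\beta)$. With $u=\omega(\beta-\alpha)$, (\ref{drop}) and the monotonicity of $V$ give
\[
V(\alpha)\geq\big(1+(u-2\xi)^{+}\big)V(\beta),
\]
which is also true if $V(\beta)=0$. If $u\leq1$, the factor on the right is at least $e^{u/2-\xi}$. If $u>1$, split $[\alpha,\beta]$ into $\lceil u\rceil$ equal parts. Each part has a parameter $u'\in(1/2,1]$ and contributes a factor at least $e^{u'/2-\xi}\geq e^{u'/4}$, because $\xi\leq1/16$. In all cases,
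\begin{equation}\label{linblock}
V(\beta)\leq e^{\xi-\omega(\beta-\alpha)/4}V(\alpha).
\end{equation}
For $l\geq1$, apply (\ref{linblock}) with $\Theta=l$ between the endpoints of $\{s\in[0,t]:l-1<T(s)+2\tau\leq l\}$. On this interval $\Theta\leq T(s)+2\tau+1$, so $\omega/4\geq c\,e^{-(n-1)\Lambda T(s)}/T(s)$ with $c$ independent of $l$. The corresponding values of $\xi$ are summable over $l$. Multiplying the estimates proves (\ref{rate}).

Conversely, let $\Omega(\infty)<\infty$. Then $T(t)\to\infty$, and $\sum_{j}e^{-(n-1)\Lambda L_{j}}<\infty$ by Lemma \ref{Lem5}. Take $\tau=\min\{1/\Lambda,T(0)/(2n)\}$ and $U_{j}=\Lambda(L_{j}-n\tau)-1$, which tends to infinity. For $U>1$, (\ref{rho}) gives $\rho_{k}(U)=(e^{U}-1)^{-k}$. Hence $Q_{n}(U_{j})=O(e^{-(n-1)\Lambda L_{j}})$, and the right side of (\ref{survive}) is positive for large $j_{0}$. The state transition matrix of a linear system is invertible, so some solution starting at time $0$ satisfies $x(s_{j_{0}})=\frac{1}{2}1_{n}$. By Lemma \ref{Lem4}, the system on $\mathcal{N}(\Lambda,\tau)$ is not stable.
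\end{IEEEproof}

\begin{rem}\label{Rem2}
When $V\to0$, we have $\|x(t)-x(\infty)\|_{\infty}\leq V(t)$. For constant $T$ the function $\Omega$ is linear, so (\ref{rate}) recovers \cite[Theorem 7]{mmh:17} together with its exponential rate. For $T(t)=b\log(2+t)$, the test holds exactly when $(n-1)\Lambda b\leq1$. The logarithmic scale already appears in the sufficient condition of \cite{l:11} for conventional networks in discrete time. Theorem \ref{Thm2} supplies the exact constant and the borderline cases for signed flows.
\end{rem}

When $T$ is bounded, a compactness argument makes regularity of $h$ unnecessary.

\begin{thm}\label{Thm3}
Let $n\geq2$, let $h$ be any coupling, and let $T$ be positive, nondecreasing and bounded. The dichotomy holds on every $T$-admissible network with $n$ nodes if and only if $h$ satisfies the Osgood condition
\begin{equation}\label{osgood}
\int_{0}^{1}\frac{dz}{h(z)}=\infty.
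\end{equation}
\end{thm}

\begin{IEEEproof}
{\it Sufficiency.} Let $\Theta=\sup T+2\tau$, and suppose that $V(t)\geq\eta>0$ for all $t$ along some solution. The translates $y(l+\cdot)$, $l=1,2,\ldots$, are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to some $\bar{y}$, and the weights $w_{ij}(l+\cdot)$ converge weak-$\ast$ in $L^{\infty}(0,\infty)$ to some $\bar{w}_{ij}\geq0$. Passing to the limit in the integrated equations shows that $\bar{y}$ and $\bar{w}$ satisfy (\ref{coop}) almost everywhere and (\ref{cut}) for all $s\geq0$. Put $e_{i}=\mu(\infty)-\bar{y}_{i}$. By Lemma \ref{Lem1},
\[
e_{(1)}\equiv0,\qquad e_{(m+1)}\geq\eta,\qquad\dot{e}_{i}=\sum_{j}\bar{w}_{ij}h(e_{j}-e_{i}).
\]

We show by induction on $k$ that $e_{(k)}(t')=0$ implies $e_{(k)}\equiv0$ on $[0,t']$. This is clear for $k=1$. For $k\geq2$, the induction hypothesis gives $e_{(k-1)}\equiv0$ on $[0,t']$. On this interval, every $e_{j}$ is therefore zero or at least $e_{(k)}$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. Applying this to $e_{(k)}$ and each $e_{i}$ gives $\dot{e}_{(k)}\geq-\Lambda h(e_{(k)})$ almost everywhere on $[0,t']$. By (\ref{osgood}), $e_{(k)}$ cannot pass from a positive value to zero in finite time. This completes the induction.

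The cardinality of $S(t)=\{i:e_{i}(t)=0\}$ is thus nonincreasing and lies between $1$ and $m$, so it is eventually constant. Positive entries stay positive locally, so $S(t)$ itself is eventually a fixed set $S$. From then on, $0=\dot{e}_{i}=\sum_{j\notin S}\bar{w}_{ij}h(e_{j})$ for $i\in S$. Hence $\bar{w}_{S}=0$ almost everywhere on a half-line, contrary to (\ref{cut}). Therefore $V\to0$ for every solution.

{\it Necessity.} Let $H=\int_{0}^{1}dz/h(z)<\infty$. Consider $\mathcal{N}(\Lambda,\tau)$ with $\Lambda=2H/T(0)$ and $\tau=T(0)/(2n)$, and start from $x(0)=\frac{1}{2}1_{n}$. Modes $1,\ldots,n-1$ leave this state unchanged. Mode $n$ moves only $x_{n}$, which stays in $[-1/2,1/2]$. Mode $n+1$ lasts at least $T(0)/2=H/\Lambda$, so it returns $x_{n}$ exactly to $1/2$. Thus $x(s_{j})=\frac{1}{2}1_{n}$ for all $j$, although the network is s.s.ub.
\end{IEEEproof}

\begin{rem}\label{Rem3}
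Theorem \ref{Thm3} covers nonmonotone couplings, as well as non-Lipschitz ones such as $z\log(1/|z|)$ near zero. It also bears on the finite-time question raised in \cite{mmh:17}. For constant $T$, no coupling in (\ref{sys}) yields the dichotomy with finite-time convergence on all $T$-admissible networks with $n$ nodes. Indeed, the dichotomy requires (\ref{osgood}). On the complete digraph with unit weights, a solution with $x_{1}>x_{2}=\cdots=x_{n}$ has a gap obeying $\dot{z}=-nh(z)$, and under (\ref{osgood}) this gap never closes. Protocols with memory or with explicitly time-dependent gains are outside this statement.
\end{rem}

\section{Conclusions and Remarks}\label{sec5}

We have studied networks that switch with a dwell time among finitely many signed digraphs with strongly connected union. For regular couplings and nondecreasing recurrence bounds, the test (\ref{test}) tells exactly when simultaneous structural balance decides the outcome on all of them. The critical growth of recurrence times is logarithmic for linear coupling and polynomial for superlinear powers, while sublinear powers can fail under periodic switching. Whenever a test fails, a counterexample is supplied by the same construction with $n+1$ modes.

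The tests are worst-case statements. An individual network may satisfy the dichotomy under much slower recurrence, as cut-balanced linear networks do \cite{pmc:16}. We have not determined the threshold for a prescribed set of modes, the threshold for s.s.b. networks alone, or the test for nonregular couplings when $T$ is unbounded.

\appendices

\section{Proof of Lemma \ref{Lem3}}\label{ap1}

\begin{IEEEproof}
Since $1/h$ is nonincreasing on $(0,\infty)$, the function $I(r,b)$ is nonincreasing in $r$ and concave in $b$, with $I(r,0)=0$. This gives part 1).

The supremum in (\ref{rho}) is nondecreasing in $\rho_{k-1}$ and nonincreasing in $U$, and $\rho_{1}\leq\rho_{0}$. Both monotonicity assertions in part 2) follow by induction. If $\rho_{k}>0$, continuity gives
\[
U\leq I(\rho_{k},q(\rho_{k-1}))\leq\frac{q(\rho_{k-1})}{h(\rho_{k})}\leq\frac{h(\rho_{k-1})}{h(\rho_{k})}.
\]
This also proves the first inequality of (\ref{decay}), which is trivial if $\rho_{k}=0$. For $U>1$ it implies $\rho_{k}\leq\rho_{1}<1$. Then $I(r,q(\rho_{k-1}))<U$ holds for $r\in(\rho_{k},1]$ by definition, and for $r>1$ by monotonicity.

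For part 3), choose $\gamma>0$ such that $h(2z)\leq2^{\gamma}h(z)$ on $(0,1]$, and put $\kappa=2^{-\gamma}$. If $2^{-l}\leq a\leq2^{1-l}$ with $l\geq1$, then
\[
h(az)\geq h(2^{-l}z)\geq2^{-l\gamma}h(z)\geq\kappa a^{\gamma}h(z).
\]
If $\rho_{k}>0$, take $z=\rho_{k-1}$ and $a=\rho_{k}/\rho_{k-1}$. The first inequality of (\ref{decay}) then gives $\kappa a^{\gamma}\leq1/U$, which is the second.
\end{IEEEproof}

\section{Proof of Lemma \ref{Lem5}}\label{ap2}

\begin{IEEEproof}
In round $j$ we have $T\leq L_{j+1}$, so the integral over that round is at least $L_{j}F(L_{j+1})/L_{j+1}$. Hence the sum of $F(L_{j+1})$ over the indices with $L_{j+1}\leq2L_{j}$ is at most twice the whole integral. If $j$ is the $k$th index with $L_{j+1}>2L_{j}$, then $L_{j+1}\geq2^{k}L_{0}$. These indices contribute at most $\sum_{k\geq1}F(2^{k}L_{0})$, which is finite.
\end{IEEEproof}

\end{document}
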